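# ALTERNATED INERTIA OF BOUNDED ORDER DOES NOT IMPROVE THE WORST-CASE EXPONENT OF TSENG AND MANN ITERATIONS WITH STANDARD STEP SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract.** An alternated inertial method of order $q$ makes $q$ ordinary iterations, jumps to a point in the affine hull of these iterates and their starting point, and begins again. For solvable unconstrained affine monotone problems, we give an explicit Tseng method of order two with residual $O(1/N)$. Our main result is that this acceleration is impossible for nonlinear problems. We construct one firmly nonexpansive operator on a separable Hilbert space, with a unique zero, and one starting point with the following property. Every alternated inertial Tseng or Mann sequence of bounded order, with bounded and nondegenerate step sizes, either has unbounded residuals or has residual at least $cN^{-1/2}(\log N)^{-78}$ for all $N\ge2$. The inertial parameters may have any sign and size, and may be chosen with complete knowledge of the operator. The exponent $1/2$ is attained without inertia. The result also applies to restarted vector extrapolation, and it has a counterpart for linear convergence under an error bound.

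*2020 Mathematics Subject Classification:* 47H05, 47H09, 47J25, 65B05, 65K15.

*Keywords:* Variational inequality problem, fixed point, alternated inertia, Tseng method, vector extrapolation, lower bound.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, $\mathcal G\subset\mathcal H$ a nonempty closed convex set and $\mathcal K:\mathcal H\to\mathcal H$ an operator. The variational inequality problem (VIP) is to

$$\text{find } u\in\mathcal G\quad\text{such that}\quad\langle\mathcal Ku,v-u\rangle\ge0,\ \forall v\in\mathcal G.\tag{1.1}$$

For $\mathcal G=\mathcal H$ this is the equation $\mathcal Ku=0$, or the fixed point problem for $S=I-\mathcal K$. Accuracy is then measured by the residual $\|\mathcal Ku\|$.

When $\mathcal K$ is monotone and Lipschitz continuous, a standard method is that of Tseng [22]:

$$v_m=P_{\mathcal G}(u_m-\lambda\mathcal Ku_m),\qquad u_{m+1}=v_m+\lambda(\mathcal Ku_m-\mathcal Kv_m).\tag{1.2}$$

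For $\mathcal G=\mathcal H$ it is Korpelevich's extragradient method [9], whose residual is $O(N^{-1/2})$ for small $\lambda$ [6]. Anchored methods, which use the starting point at every iteration, achieve $O(1/N)$ [11, 25]. That order is optimal [15, 25].

Alternated inertia is another device intended to speed up convergence. At every second iteration, $u_m$ is replaced by $u_m+\theta_m(u_m-u_{m-1})$. It was introduced by Mu and Peng [12], studied in [7, 8], and applied to VIP (1.1) in [14, 19]. Ofem, Mebawondu, Agbonkhese, Ugwunnadi and Narain [13] combined it with a relaxed Tseng step, a fixed point step and self-adaptive parameters. They reported faster convergence in their experiments.

One inertial term cannot follow a spiral trajectory, and a plane rotation already shows that it does not improve the worst-case exponent. The natural remedy, developed by Poon and Liang [16], is to extrapolate periodically from several consecutive iterates. Restarted vector extrapolation methods work in the same way [17, 20, 23]. For affine problems the remedy succeeds, as we show in Section 4. This leads to the following question.

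**Question:** Is there an order, and a rule for the inertial parameters, with which an alternated inertial method improves the exponent $1/2$ on all monotone Lipschitz problems?

The closest lower bound known to us is due to Golowich, Pattathil, Daskalakis and Ozdaglar [5]. It gives the order $N^{-1/2}$ on bilinear problems for one-step methods with constant coefficients. Linear examples cannot give this bound once the coefficients vary. Indeed, Wu, Zheng, Cai and Luo [24] accelerated the extragradient method on biaffine problems by varying its step sizes, and asked what happens for general monotone problems. For convex minimization, Altschuler and Parrilo [1] proved that varying coefficients accelerate gradient descent even on nonlinear problems. One might therefore expect an affirmative answer.

We prove that the answer is negative for standard step sizes. Theorem 6.2 provides a single firmly nonexpansive operator $\mathcal K$ and a single starting point such that

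$$\|\mathcal Ku_N\|\ \ge\ \frac{c}{(Q+\log(N\Gamma))^{78}\sqrt N},\qquad \Gamma=\max\{2,\|\mathcal Ku_0\|,\dots,\|\mathcal Ku_N\|\}.\tag{1.3}$$

Here $c>0$ is an absolute constant, and $Q$ depends only on the order and on the step size bounds in Assumption 3.1. Nothing is assumed about the inertial parameters. The operator is fixed before they are chosen, so (1.3) covers every schedule, self-adaptive rule, line search and randomized rule for them. In particular, none of these sequences has residual $O(N^{-1/2-\eta})$ with $\eta>0$.

Two restrictions should be kept in mind. The step sizes of the ordinary iterations must be bounded and nondegenerate. Also, each jump may use only the iterates produced since the previous jump.

The operator is built from slow rotations. To damp a slow rotation quickly, a method must multiply differences of nearby operator values by large numbers. We add a small perturbation to these values which no choice of coefficients can cancel. A large jump magnifies the perturbation into a new rotation, and that rotation supports a perturbation twice as strong. Hence large jumps are either too rare to improve the exponent, or they make the residual explode.

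Section 2 collects two geometric tools, and Section 3 describes the algorithms. Section 4 treats affine operators. Section 5 constructs the nonlinear operator, and Section 6 proves (1.3). Section 7 concerns linear convergence, Section 8 applies the results to fixed point problems, and Section 9 concludes.

## 2. Preliminaries

**Definition 2.1.** An operator $\mathcal K:\mathcal H\to\mathcal H$ is *firmly nonexpansive* if

$$\langle\mathcal Ku-\mathcal Kv,u-v\rangle\ge\|\mathcal Ku-\mathcal Kv\|^2,\quad\forall u,v\in\mathcal H.$$

Such an operator is monotone and $1$-Lipschitz, and $I-\mathcal K$ is firmly nonexpansive too. Metric projections are firmly nonexpansive.

**Lemma 2.2.** *There exist a separable real Hilbert space $E$, a linear map $J$ from $l_2\oplus l_2$ to the bounded operators on $E$, and a Lipschitz map $\nu:E\to E$ such that*

$$\|J(b)x\|=\|b\|\|x\|,\qquad\langle J(b)x,x\rangle=0,\qquad\|\nu(x)\|=1\tag{2.1}$$

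*for all $b$ and $x$, and $\nu(x)=x/\|x\|$ whenever $\|x\|\ge1$.*

*Proof.* Let $E$ be the real antisymmetric Fock space over $l_2\oplus l_2$. The creation operators $C(b)x=b\wedge x$ satisfy

$$C(b)^2=0,\qquad C(b)^*C(b)+C(b)C(b)^*=\|b\|^2I;$$

see [3, Section 5.2]. Thus $J(b)=C(b)-C(b)^*$ is skew-adjoint and $J(b)^2=-\|b\|^2I$.

By the theorem of Benyamini and Sternfeld [2], every infinite-dimensional normed space admits a Lipschitz retraction of its closed unit ball onto its unit sphere. Let $\nu$ be the metric projection onto the unit ball of $E$, followed by such a retraction. □

**Lemma 2.3.** *On every separable real Hilbert space there is a nonexpansive map $\psi$ into $l_2$, with $\psi(0)=0$ and $\|\psi\|\le2$, which has the following property. Let $B\ge4$, and let $\{x_p\}$ be at most $3B^2$ points at mutual distances at least $B$. Then, for all real $c_p$,*

$$\Big\|\sum_pc_p\psi(x_p)\Big\|\ge\frac1{2B}\sum_p|c_p|-\Big|\sum_pc_p\Big|.\tag{2.2}$$

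*Proof.* We use the Gaussian feature map $\Phi(x)=e^{-\|x\|^2/2}(x^{\otimes k}/\sqrt{k!})_{k\ge0}$ (compare [18]). Its values lie in a separable Hilbert space, which we embed isometrically in $l_2$. Since $\langle\Phi(x),\Phi(y)\rangle=e^{-\|x-y\|^2/2}$, the map $\Phi$ is nonexpansive and its values are unit vectors. Moreover,

$$\Big\|\sum_pc_p\Phi(x_p)\Big\|^2\ge\Big(\frac1{3B^2}-e^{-B^2/2}\Big)\Big(\sum_p|c_p|\Big)^2\ge\frac1{4B^2}\Big(\sum_p|c_p|\Big)^2.$$

Take $\psi=\Phi-\Phi(0)$. □

## 3. The algorithms

The parameters below may change from one iteration to the next in any way.

**Assumption 3.1.** *There are an integer $q\ge1$ and a number $\delta\in(0,1]$ such that, at every iteration:*

1. *$0<\lambda_j\le1/\delta$ and $0<\phi_j\le1$ for $1\le j\le q$;*
2. *$\lambda_{j+1}-(1-\phi_j)\lambda_j\ge\delta$ for $1\le j<q$.*

Condition 2 is our nondegeneracy requirement, and it is empty for $q=1$. It holds if $\phi_j=1$ and $\lambda_j\ge\delta$ for all $j$. It also holds if $\lambda_1=\dots=\lambda_q$ and $\phi_j\lambda_j\ge\delta$.

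**Algorithm 3.2** (Alternated inertial relaxed Tseng method of order $q$).

**Initialization Step:** Choose $u_0\in\mathcal H$. Given $u_m$, put $x_0=u_m$.

**Step 1:** For $j=1,\dots,q$, compute

$$v_j=P_{\mathcal G}(x_{j-1}-\lambda_j\mathcal Kx_{j-1}),$$
$$x_j=(1-\phi_j)x_{j-1}+\phi_j\big[v_j+\lambda_j(\mathcal Kx_{j-1}-\mathcal Kv_j)\big].$$

**Step 2:** Choose any $\theta_1,\dots,\theta_q\in\mathbb R$ and compute

$$u_{m+1}=x_q+\sum_{j=1}^q\theta_j(x_j-x_{j-1}).$$

We prove the lower bound for a larger class of moves.

**Definition 3.3.** Let $Q\ge1$. A point $u^+$ is obtained from $u$ by a *$Q$-cycle* if there are finitely many points $y_1=u,y_2,\dots$ and real numbers $a_{pr},c_p$ with

$$y_p=u-\sum_{r<p}a_{pr}\mathcal Ky_r,\qquad\sum_{r<p}|a_{pr}|\le Q,\qquad u^+=u-\sum_pc_p\mathcal Ky_p,\tag{3.1}$$

such that the numbers $t_p=\sum_{r<p}a_{pr}$ satisfy

$$|t_p-t_r|\ge1/Q\quad\text{whenever }p\ne r\text{ and }c_pc_r\ne0.\tag{3.2}$$

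We call $p$ *active* if $c_p\neq0$.

The weights $c_p$ may have any sign and size. By (3.2), there are at most $3Q^2$ active indices. A $Q$-cycle is also a $B$-cycle for every $B\ge Q$.

**Remark 3.4.** Let $\mathcal G=\mathcal H$.

(1) Under Assumption 3.1, each iteration of Algorithm 3.2 is a $(q/\delta)$-cycle. To see this, note that $x_j=x_{j-1}-\phi_j\lambda_j\mathcal Kv_j$, and take $x_0,v_1,x_1,\dots,v_q$ as the points $y_p$. Only the $v_j$ can be active. The number $t_p$ attached to $v_j$ is $\lambda_j+\sum_{r<j}\phi_r\lambda_r$, so Condition 2 gives (3.2).

(2) Consider Algorithm 3.2 of [13] with $S_i=I$ and $u_0=u_1$. Its extrapolated points satisfy $w_{m+1}=w_m-c_m\mathcal K(w_m-\beta\lambda_m\mathcal Kw_m)$, where $c_m$ is real and $\{\lambda_m\}$ is bounded. These moves are cycles with at most one active index.

## 4. Convergence analysis for affine operators

We first show that order two suffices to accelerate affine problems. The proof factors a Cesàro polynomial and orders its factors stably, in the spirit of Lebedev and Finogenov [10].

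For $\gamma\in(0,\pi]$, define lists of angles by $\mathcal L_0(\gamma)=(\gamma)$ and

$$\mathcal L_{k+1}(\gamma)=\big(\mathcal L_k(\pi-\gamma/2),\ \mathcal L_k(\gamma/2)\big).$$

Let $\gamma_0,\gamma_1,\dots$ be the concatenation of $(\pi),\mathcal L_0(\pi/2),\mathcal L_1(\pi/2),\dots$.

**Theorem 4.1.** *Let $\mathcal G=\mathcal H$. Let $\mathcal K$ be affine, monotone and $L$-Lipschitz with a zero $u^*$, and let $0<\lambda<1/L$. In iteration $m$ of Algorithm 3.2, take $q=2$, $\lambda_j=\lambda$, $\phi_j=1$ and*

$$\theta_1=-\frac1{2-2\cos\gamma_m},\qquad\theta_2=-\theta_1-1.$$

*Then, for every $N\ge1$,*

$$\|u_N-u^*\|\le\|u_0-u^*\|,\qquad\|\mathcal Ku_N\|\le\frac{2\|u_0-u^*\|}{\lambda(1-\lambda L)N}.$$

*Proof.* Translate so that $u^*=0$. Tseng's map is the linear operator $Ru=u-\lambda\mathcal Kv$, where $v=u-\lambda\mathcal Ku$. Since $\langle\mathcal Kv,v\rangle\ge0$,

$$\|Ru\|^2\le\|u\|^2+\lambda^2\big(\|\mathcal Kv-\mathcal Ku\|^2-\|\mathcal Ku\|^2\big)\le\|u\|^2.$$

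Also, $\|u-Ru\|\ge\lambda(1-\lambda L)\|\mathcal Ku\|$.

The iteration reads $u_{m+1}=f_{\gamma_m}(R)u_m$, where

$$f_\gamma(\zeta)=\frac{\zeta^2-2\zeta\cos\gamma+1}{2-2\cos\gamma},\qquad f_\gamma(\zeta^2)=f_{\pi-\gamma/2}(\zeta)f_{\gamma/2}(\zeta).$$

Hence the product of the factors indexed by $\mathcal L_k(\gamma)$ is $f_\gamma(\zeta^{2^k})$.

Every proper initial segment of $\mathcal L_k(\gamma)$ gives a polynomial with nonnegative coefficients. This follows by induction on $k$. Such a segment of $\mathcal L_{k+1}(\gamma)$ is either a proper initial segment of the first half, or the whole first half followed by a proper initial segment of the second. The first half gives $f_{\pi-\gamma/2}(\zeta^{2^k})$, whose coefficients are nonnegative.

It follows that, for $2^k\le N<2^{k+1}$,

$$u_N=g(R)\prod_{j=0}^{k}\frac{I+R^{2^j}}2\,u_0,$$

where the polynomial $g$ has nonnegative coefficients with sum one. Therefore $\|u_N\|\le\|u_0\|$ and

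$$\|u_N-Ru_N\|\le2^{-k-1}\|(I-R^{2^{k+1}})u_0\|\le2\|u_0\|/N.\qquad□$$

## 5. Construction of a nonlinear operator

Fix integers $B\ge B_0$ and $0\le n\le B$, where $B_0$ is a sufficiently large absolute constant. All constants implied by $O(\cdot)$ in the construction are absolute, since $E$, $J$ and $\nu$ are fixed once and for all. Put $J_0=J(b_0)$ for a fixed unit vector $b_0$.

For $0\le i\le n$ and $0\le\ell\le3B$, set

$$\kappa=B^{-10},\quad M_i=2^iB^{147},\quad\mu_i=\frac{B^{70}}{M_i},\quad s_i=\frac1{\sqrt{B^5M_i}},\quad\rho_\ell=2^\ell.$$

Then

$$s_i=B^{-76}2^{-i/2},\qquad\mu_i\le s_i/B,\qquad s_i^2=B^{-75}\mu_i.\tag{5.1}$$

Let $\mathcal H_{B,n}$ be the Hilbert sum of copies of $E$ indexed by $\alpha=(i,\ell,j)$, where $j=1,2,\dots$. The coordinates with given $(i,\ell)$ form a *chain* of *level* $\ell$. There are at most $4B^2$ chains.

For $u=(u_\alpha)\in\mathcal H_{B,n}$, write $x_\alpha=u_\alpha/\rho_\ell$ and define

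$$Xu=(\sqrt{\mu_i}\,u_\alpha)_\alpha,$$
$$\chi_{(i,\ell,j)}(u)=\Big[\min\Big\{1,\ 3-\|x_{(i,\ell,j)}\|,\ \min_{r<j}\big(\|x_{(i,\ell,r)}\|-3\big)\Big\}\Big]_+,$$

where an empty minimum is $+\infty$. In each chain, at most one $\chi_\alpha(u)$ is nonzero. It selects the first small coordinate. Activating coordinates in succession is a familiar device in complexity lower bounds; compare the zero-chains of [4].

Let $P$ be the projection onto the ball of radius $8$ about the origin of $E$, and let $\omega(x)=\min\{1,(7-\|x\|)_+\}$. Write $\psi$ for the map of Lemma 2.3 on either $E$ or $\mathcal H_{B,n}$. Define $\mathcal K=\mathcal K_{B,n}$ by

$$b_\alpha(u)=\Big(B^{-24}\omega(x_\alpha)\psi(B^{13}x_\alpha),\ \ B^{-17}\chi_\alpha(u)\psi(Xu/\rho_\ell)\Big),\tag{5.2}$$

$$(\mathcal Ku)_\alpha=\rho_\ell\Big[\mu_ix_\alpha+s_iJ_0x_\alpha+\kappa Px_\alpha+J(b_\alpha(u))\nu(x_\alpha)\Big].\tag{5.3}$$

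Since

$$\rho_\ell\|b_\alpha(u)\|\le B^{-11}\|u_\alpha\|+B^{-17}\chi_\alpha(u)\|Xu\|,\tag{5.4}$$

the operator maps $\mathcal H_{B,n}$ into itself, and $\mathcal K0=0$.

**Lemma 5.1.** *The operator $\mathcal K$ is firmly nonexpansive, and $0$ is its only zero.*

*Proof.* Consider a segment $u(t)=u+td$, $0\le t\le1$. Only finitely many coordinates satisfy $\|x_\alpha\|\ge1$ somewhere on it. Hence only finitely many $\chi_\alpha$ are not identically zero on it, and $t\mapsto\mathcal Ku(t)$ is Lipschitz. For almost every $t\in(0,1)$, all the functions used below are differentiable. At such a point, write

$$k:=\frac{d}{dt}\mathcal Ku(t)=Ad+\kappa w+e.$$

Here $(Ad)_\alpha=(\mu_i+s_iJ_0)d_\alpha$, the vector $w$ is the derivative of $(\rho_\ell Px_\alpha)_\alpha$, and $e$ comes from the last term of (5.3).

Put $V^2=\sum_{\|x_\alpha\|<8}\|d_\alpha\|^2$. By (5.1) and the firm nonexpansiveness of $P$,

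$$\langle Ad,d\rangle=\|Xd\|^2,\qquad\|Ad\|^2\le\kappa\|Xd\|^2,\qquad\langle w,d\rangle\ge\|w\|^2\ge V^2.\tag{5.5}$$

We next estimate $e$. It vanishes in every coordinate with $\|x_\alpha\|\ge8$, so $|\langle e,d\rangle|\le\|e\|V$. The first component of (5.2) contributes an $O(B^{-11})$-Lipschitz function of $u_\alpha$ to (5.3). Its contribution to $e$ is therefore $O(B^{-11})V$.

For the second component, note that $\chi_\alpha$ is $1$-Lipschitz in the supremum norm of the numbers $\min\{\|x_{(i,\ell,r)}\|,4\}$, $r\le j$. Thus its derivative has modulus at most $V/\rho_\ell$. The derivative is zero when $\chi_\alpha=0$, because $\chi_\alpha\ge0$. So at most one coordinate per chain contributes, and its contribution is $O(B^{-17})(V+\|Xd\|)$. Summing squares over the chains gives

$$\|e\|=O(\kappa/B)(V+\|Xd\|).\tag{5.6}$$

Let $Y=\|Xd\|^2+\kappa\|w\|^2$. By (5.5) and (5.6), $\langle k,d\rangle\ge Y/2$ and $\|k\|^2=O(\kappa)Y$. Hence

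$$\langle k,d\rangle\ge\max\{\|k\|^2,\ \|Xd\|^2/2\}.$$

Integration and Jensen's inequality show that $\mathcal K$ is firmly nonexpansive and strictly monotone. □

We now fix some terminology. A coordinate $\alpha=(i,\ell,j)$ is *charged* at $u$ if $\|x_\alpha\|\ge B^{-30}M_i/4$. It is *fully charged* if $\|x_\alpha\|\ge B^{-30}M_i/2$. A chain is charged, or fully charged, if one of its coordinates is.

A $B$-cycle is *balanced* if $|\sum_pc_p|\le\kappa\sum_p|c_p|$. Its *size* is $z=\sum_p|c_p|$ if it is balanced, and $z=0$ otherwise.

In the next two proofs we fix a $B$-cycle and a coordinate $\alpha$. We drop the index $i$ and write

$$x=\frac{u_\alpha}{\rho_\ell},\quad x_p=\frac{(y_p)_\alpha}{\rho_\ell},\quad g_p=\frac{(\mathcal Ky_p)_\alpha}{\rho_\ell},\quad x^+=\frac{u^+_\alpha}{\rho_\ell},\quad\sigma=\sum_pc_p.$$

By (5.3), $\|g_p\|\le2s\|x_p\|+9\kappa$. Induction on $p$ in (3.1) then gives $\|g_p\|\le4s\|x\|+10\kappa$ and

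$$\|x_p-x\|\le B(4s\|x\|+10\kappa).\tag{5.7}$$

The first lemma says that a charge decays slowly unless the size of the cycle is large.

**Lemma 5.2.** *Suppose that $\alpha=(i,\ell,j)$ is charged at $u$. Then $\|\mathcal Ku\|\ge s_i\|u_\alpha\|$, and every $B$-cycle from $u$ satisfies*

$$\|Xy_p-Xy_r\|\ge2B\rho_\ell\quad\text{for distinct active }p,r,\tag{5.8}$$

$$\|u^+_\alpha\|\ge\Big(1-\frac{B^{146}+B^{-3}z}{M_i}\Big)\|u_\alpha\|.\tag{5.9}$$

*Proof.* Since $s\|x\|\ge\kappa$, (5.7) gives $\|x_p-x\|\le14Bs\|x\|\le\|x\|/2$. Thus $\|x_p\|>8$, and

$$g_p=\mu x_p+sJ_0x_p+8\kappa\,x_p/\|x_p\|.$$

We have $16\kappa/\|x\|\le\mu$ and $\big\|x_p/\|x_p\|-x/\|x\|\big\|\le2\|x_p-x\|/\|x\|$. Consequently,

$$\|g_1\|\ge s\|x\|,\qquad|\langle g_1,x\rangle|\le2\mu\|x\|^2,\qquad\|g_p-g_1\|\le28Bs^2\|x\|.\tag{5.10}$$

This proves the first assertion.

For distinct active $p,r$, (3.1), (3.2) and (5.10) give

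$$\|x_p-x_r\|\ge\frac{s\|x\|}B-56B^2s^2\|x\|\ge\frac{s\|x\|}{2B}.$$

Therefore

$$\|Xy_p-Xy_r\|\ge\rho_\ell\frac{\sqrt\mu\,s\,B^{-30}M}{8B}=\frac{B^{3/2}}8\rho_\ell\ge2B\rho_\ell.$$

To prove (5.9), let $g$ be any vector with $\|g-g_1\|\le\mu\|x\|$. Then $\|g\|\ge s\|x\|/2$ and $|\langle g,x\rangle|\le3\mu\|x\|^2$. Hence

$$\operatorname{dist}(x,\mathbb Rg)\ge\Big(1-\frac{36\mu^2}{s^2}\Big)\|x\|\ge\Big(1-\frac{B^{146}}M\Big)\|x\|.\tag{5.11}$$

Write $x^+=x-\sigma g_1-f$, where $f=\sum_pc_p(g_p-g_1)$.

If the cycle is balanced, then $\|f\|\le28Bs^2z\|x\|\le B^{-3}z\|x\|/M$. In this case apply (5.11) with $g=g_1$.

Otherwise $\sigma\ne0$ and $\|f/\sigma\|\le28Bs^2\|x\|/\kappa\le\mu\|x\|$. In this case apply (5.11) with $g=g_1+f/\sigma$. □

The second lemma is the key step. A cycle of large size creates a charge on the next level, whatever its weights and whatever the previous state of that level.

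**Lemma 5.3.** *Suppose that some chain of level $\ell_0$ is charged at $u$. If a $B$-cycle from $u$ has size $z\ge M_i$, then the chain $(i,\ell)$ is fully charged at $u^+$ for every $\ell\le\min\{\ell_0+1,3B\}$.*

*Proof.* It suffices to find a coordinate of this chain with

$$\|x\|\le5,\qquad\Big\|\sum_pc_pg_p\Big\|\ge B^{-30}z,\tag{5.12}$$

because then $\|x^+\|\ge B^{-30}M_i-5\ge B^{-30}M_i/2$.

For the coordinate $\alpha$ chosen below, put $b_p=b_\alpha(y_p)$ and $b=\sum_pc_pb_p$. We have $\|b_p\|=O(B^{-17})$. Since the cycle is balanced, the right side of (2.2) is at least $z/(4B)$.

**Case I: Some coordinate of the chain has $1\le\|x\|\le5$.** Choose that coordinate. By (5.7), $x_p=x+O(B^{-9})$. Thus $Px_p=x_p$, $\omega(x_p)=1$ and $g_p=\kappa x+O(B^{-17})$. Substituting in (3.1), we obtain

$$x_p=(1-\kappa t_p)x+O(B^{-16}).\tag{5.13}$$

For distinct active indices, it follows that

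$$\|x_p-x_r\|\ge B^{-11}-O(B^{-16})\ge B^{-12}.$$

Lemma 2.3 therefore applies to the active points $B^{13}x_p$. The first component of (5.2) gives $\|b\|\ge B^{-25}z/4$.

By (5.3), (5.13) and the Lipschitz continuity of $\nu$,

$$g_p=\kappa(1-\kappa t_p)x+J(b_p)\nu(x)+O(B^{-26}).$$

Here $\nu(x)=x/\|x\|$, so $J(b)\nu(x)$ is orthogonal to $x$ and has norm $\|b\|$. Projecting onto $x^\perp$ yields

$$\Big\|\sum_pc_pg_p\Big\|\ge\frac{B^{-25}z}4-O(B^{-26})z\ge B^{-30}z.$$

**Case II: Every coordinate of the chain has $\|x\|<1$ or $\|x\|>5$.** Choose the first coordinate $\alpha$ with $\|x\|<1$. It exists because the coordinates are square summable.

By (5.7), at every $y_p$ this normalized coordinate has norm at most $2$, while all earlier ones have norm at least $4$. Hence $\chi_\alpha(y_p)=1$ for all $p$. By (5.8), the active points $Xy_p/\rho_\ell$ are at mutual distances at least $B$. Lemma 2.3 and the second component of (5.2) give $\|b\|\ge B^{-18}z/4$.

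Again $x_p=x+O(B^{-9})$, so

$$g_p=\kappa x+J(b_p)\nu(x)+O(B^{-19}).$$

Since $\kappa|\sigma|\le B^{-20}z$, we conclude that

$$\Big\|\sum_pc_pg_p\Big\|\ge\frac{B^{-18}z}4-O(B^{-19})z\ge B^{-30}z.$$

This proves (5.12) in both cases. □

## 6. Convergence analysis for nonlinear operators

We begin with a finite horizon.

**Lemma 6.1.** *Let $u_0\in\mathcal H_{B,n}$ have a single nonzero coordinate, in the chain $(n,0)$ and of norm $B^{-30}M_n/2$. Let $N\le2^n$, and let $u_1,\dots,u_N$ be obtained by successive $B$-cycles for $\mathcal K_{B,n}$. If $\|\mathcal Ku_m\|\le2^B\|u_0\|$ for all $m\le N$, then*

$$\|u_N\|\ge\tfrac12\|u_0\|,\qquad\|\mathcal Ku_N\|\ge\tfrac12B^{-76}2^{-n/2}\|u_0\|.$$

*Proof.* First, no chain of level $3B$ is fully charged at any $u_m$ with $m\le N$. Otherwise Lemma 5.2 would give

$$\|\mathcal Ku_m\|\ge s_n2^{3B-n}\|u_0\|\ge B^{-76}2^{3B/2}\|u_0\|>2^B\|u_0\|.$$

We show by induction that the chain $(n,0)$ is charged at $u_k$ for every $k\le N$. By Lemma 5.2, this implies both conclusions. The claim is clear for $k=0$. Suppose that it holds at $u_0,\dots,u_{k-1}$, and consider only the first $k$ cycles.

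Let $z_m$ be the size of the cycle from $u_m$ to $u_{m+1}$. Call this cycle *$i$-long* if $z_m\ge M_i$, and let $N_i$ be the number of $i$-long cycles. Put

$$Z=\sum_{z_m<M_n}z_m,\qquad W_i=\sum_{z_m<M_i}\frac{B^{146}+B^{-3}z_m}{M_i}\le\frac{NB^{146}+B^{-3}Z}{M_i}.\tag{6.1}$$

We call the summands of $W_i$ the *losses*. By repeated use of (5.9), a fully charged chain $(i,\ell)$ stays charged during any run of cycles which are not $i$-long and whose total loss is at most $1/2$.

Consider $3B$ successive $i$-long cycles. We claim that the cycles lying between them have total loss greater than $1/2$. Suppose not. The first $i$-long cycle fully charges the chain $(i,1)$, by the induction hypothesis and Lemma 5.3. This chain is still charged when the second begins, so the second fully charges $(i,2)$. Continuing in this way, the last fully charges $(i,3B)$, which we have excluded.

Dividing the $i$-long cycles into consecutive groups of $3B$, we obtain

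$$N_i\le3B(1+2W_i).\tag{6.2}$$

Now sort the sizes dyadically. Using (6.1), (6.2), $n\le B$ and $NB^{147}=NM_0\le M_n$, we get

$$\begin{aligned}Z&\le NM_0+\sum_{i<n}2M_iN_i\\&\le M_n+6BM_n+12B^2\big(NB^{146}+B^{-3}Z\big)\\&\le19BM_n+12Z/B.\end{aligned}$$

Hence $Z\le20BM_n$, and (6.1) gives $W_n\le1/B+20/B^2\le1/2$.

The chain $(n,0)$ is fully charged at $u_0$. By the induction hypothesis and Lemma 5.3, it is also fully charged after each $n$-long cycle. From the last of these times up to time $k$, the total loss is at most $W_n\le1/2$. So the chain is charged at $u_k$. □

Replacing $\mathcal K$ by $u\mapsto a\mathcal K(u/a)$, with $a>0$, preserves firm nonexpansiveness and rescales all cycles. We may therefore prescribe any positive value of $\|u_0\|$ in Lemma 6.1.

**Theorem 6.2.** *There exist an absolute constant $c>0$, a separable real Hilbert space $\mathcal H$, a firmly nonexpansive $\mathcal K:\mathcal H\to\mathcal H$ whose only zero is $0$, and a point $u_0$ with $\|u_0\|\le1$, with the following property.*

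*Let $Q\ge1$, $N\ge1$ and $\Gamma\ge2$. If $u_1,\dots,u_N$ are obtained from $u_0$ by successive $Q$-cycles and $\|\mathcal Ku_m\|\le\Gamma$ for all $m\le N$, then*

$$\|\mathcal Ku_N\|\ge\frac c{(Q+\log(N\Gamma))^{78}\sqrt N}.$$

*Proof.* For each $B\ge B_0$ and $0\le n\le B$, rescale the example of Lemma 6.1 so that its starting point has norm $B^{-2}$. Let $\mathcal K$ and $u_0$ be the direct sums of these operators and starting points. Then

$$\|u_0\|^2=\sum_{B\ge B_0}(B+1)B^{-4}\le1.$$

By Lemma 5.1, $\mathcal K$ is well defined and firmly nonexpansive, and its only zero is $0$.

Given $Q,N,\Gamma$, take

$$B=\big\lceil\max\{B_0,\ Q,\ 2\log_2(N\Gamma)\}\big\rceil,\qquad n=\lceil\log_2N\rceil\le B.$$

The components of $u_0,\dots,u_N$ in the summand $(B,n)$ are related by $B$-cycles. Their residuals are at most $\Gamma\le2^{B/2}\le2^BB^{-2}$. Lemma 6.1 gives

$$\|\mathcal Ku_N\|\ge\tfrac12B^{-78}(2N)^{-1/2}.$$

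Since $B=O(Q+\log(N\Gamma))$, the theorem follows. □

**Corollary 6.3.** *Take $\mathcal G=\mathcal H$, with $\mathcal K$ and $u_0$ as in Theorem 6.2. Let $\{u_m\}$ be any sequence generated by Algorithm 3.2 under Assumption 3.1. Then either $\{\mathcal Ku_m\}$ is unbounded, or*

$$\inf_{N\ge2}\ \sqrt N(\log N)^{78}\|\mathcal Ku_N\|>0.$$

*In particular, there is no $\eta>0$ for which $\|\mathcal Ku_N\|=O(N^{-1/2-\eta})$.*

*Proof.* Apply Remark 3.4(1) and Theorem 6.2. □

**Remark 6.4.** The theorem also restricts methods designed for one horizon $N$. Fix $Q$ and $\eta>0$, and let $N$ be large. A sequence of $Q$-cycles can reach residual $N^{-1/2-\eta}$ at time $N$ only after passing through a residual of at least $\exp(c'N^{\eta/78})$, where $c'>0$ is absolute.

## 7. Linear convergence

Suppose that $\mathcal K$ is firmly nonexpansive, $\mathcal K0=0$, and the error bound

$$\|u\|\le\tau\|\mathcal Ku\|,\quad\forall u\in\mathcal H\tag{7.1}$$

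holds. Then $\|u-\mathcal Ku\|^2\le(1-\tau^{-2})\|u\|^2$, so $O(\tau^2)$ plain iterations halve the error. If $\mathcal K$ is affine, Theorem 4.1 with $\lambda=1/2$ halves it in $\lceil16\tau\rceil$ iterations. This gain also disappears for nonlinear operators, up to logarithmic factors.

**Theorem 7.1.** *There is an absolute constant $c>0$ with the following property. Given $\tau\ge2$, $Q\ge1$ and $\Gamma\ge2$, there exist a firmly nonexpansive $\mathcal K$ with $\mathcal K0=0$ satisfying (7.1), and a unit vector $u_0$, such that every sequence of $Q$-cycles from $u_0$ with residuals at most $\Gamma$ satisfies*

$$\|u_N\|\ge\frac12\quad\text{for all }N\le\frac{c\,\tau^2}{(Q+\log(\tau\Gamma))^{152}}.$$

*Proof.* We first prove an error bound for $\mathcal K_{B,n}$. Write $u=u'+u''$, where $u'$ consists of the coordinates with $\|x_\alpha\|\ge7$. In those coordinates $b_\alpha=0$, so $\|(\mathcal Ku)_\alpha\|\ge s_i\|u_\alpha\|$. By (5.1),

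$$\|u'\|\le\|\mathcal Ku\|/s_n,\qquad\|Xu'\|\le B^{38}\|\mathcal Ku\|.$$

In the other coordinates $Px_\alpha=x_\alpha$. Since $\sum_\alpha\chi_\alpha^2\le4B^2$, (5.3) and (5.4) give

$$\frac\kappa2\|u''\|\le\|\mathcal Ku\|+2B^{-16}\|Xu\|\le\|\mathcal Ku\|+2B^{-16}\big(B^{38}\|\mathcal Ku\|+\|u''\|\big).$$

Thus $\|u''\|=O(B^{32})\|\mathcal Ku\|$, and $\|u\|\le2B^{76}2^{n/2}\|\mathcal Ku\|$. Rescaling preserves this bound.

Now put $B=\lceil\max\{B_0,Q,2\log_2(\tau\Gamma)\}\rceil$. If $\tau<2B^{76}$, then for small $c$ only $N=0$ is involved, and $\mathcal K=I$ works. Otherwise, let $n$ be the largest integer with $2B^{76}2^{n/2}\le\tau$. Then $0\le n\le B$ and $2^n>\tau^2/(8B^{152})$. Apply Lemma 6.1, rescaled so that $\|u_0\|=1$. □

## 8. Application to fixed point problems

Let $S:\mathcal H\to\mathcal H$. Given $u_m$, an alternated inertial Mann method of order $q$ computes

$$x_0=u_m,\qquad x_j=(1-\beta_j)x_{j-1}+\beta_jSx_{j-1}\quad(1\le j\le q),\qquad u_{m+1}\in\operatorname{aff}\{x_0,\dots,x_q\}.\tag{8.1}$$

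Its instances include the alternated inertial iterations of [7, 12], minimal polynomial and reduced rank extrapolation in cycling mode [20], SQUAREM [23], and restarted regularized nonlinear acceleration [17].

**Corollary 8.1.** *There exist a firmly nonexpansive map $S$ on a separable Hilbert space, with a unique fixed point, and a point $u_0$ with the following property. For all $q\ge1$ and $\delta\in(0,1]$, every sequence (8.1) with all $\beta_j\in[\delta,2]$ either has unbounded residuals or satisfies*

$$\inf_{N\ge2}\ \sqrt N(\log N)^{78}\|u_N-Su_N\|>0.$$

*Proof.* Take $S=I-\mathcal K$, with $\mathcal K$ from Theorem 6.2. Then $x_j=x_{j-1}-\beta_j\mathcal Kx_{j-1}$. So (8.1) is a $Q$-cycle with points $x_0,\dots,x_{q-1}$ and $Q=\max\{2q,1/\delta\}$. □

**Remark 8.2.** On this same map, Picard iteration has residual $O(N^{-1/2})$ and Halpern iteration has residual $O(1/N)$ [11]. Since $S$ is firmly nonexpansive, it is the resolvent of a maximal monotone operator, so the corollary applies to the proximal point method. The map is also $(-1)$-demimetric in the sense of [21], and $I-S$ is demiclosed at zero. Thus both $\mathcal K$ and $S$ lie in the operator classes of [13].

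## 9. Conclusion

Alternated inertia of order two gives the residual rate $O(1/N)$ on solvable unconstrained affine monotone problems. On one nonlinear firmly nonexpansive problem, no bounded order and no choice of inertial parameters improves the exponent $1/2$, provided that the step sizes are bounded and nondegenerate. An improvement for all monotone problems must therefore leave this framework, for example by retaining an anchor across the jumps.

The example is infinite-dimensional and the result is asymptotic. It does not exclude gains on particular problems or gains by logarithmic factors, and we have not optimized the logarithmic exponents. Unbounded inner step sizes are not covered, so the question of [24] on step size schedules is not settled here.
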